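\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{\bf Proposition}
\newtheorem{thm}{\bf Theorem}
\newtheorem{rem}{Remark}
\newtheorem{hypo}{\bf Assumption}

\begin{document}
\title{\bf A short proof of observability for velocity-aided attitude estimation using coupled velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For drones that measure two velocity components in the body frame and the vertical one in an inertial frame, Hua, Hamel and Samson designed two Riccati attitude observers and analysed their observability for four families of motions. We give a short proof of their results that does not distinguish between these families. As in their work, the linear and angular velocities are bounded and the magnetic field is not vertical. If the vertical component of the third body axis is persistently exciting, we obtain their averaged observability condition, uniform observability and, for the usual choice of gains, local exponential stability of both observers, with no further restriction on the motion. Their pointwise condition, which involves a lower bound on this component and a speed limit, is obtained with a larger limit. The method also yields a necessary and sufficient condition for uniform observability of the linearised error system.
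\end{abstract}

\section{Introduction}\label{sec:intro}

An accelerometer ceases to indicate the vertical when the vehicle carrying it accelerates. Attitude observers compensate for this with velocity measurements, taken either in an inertial frame \cite{hua10} or in the body frame \cite{bonnabel08,hua16}. A quadrotor naturally provides a mixture of the two: rotor drag reveals two body-frame components \cite{martin10}, and a barometer gives the vertical inertial component. Hua, Hamel and Samson \cite{HHS} designed two observers for this situation within the Riccati framework of \cite{HSpnp}. Their main results are a pointwise and an averaged lower bound on an observability matrix \cite[Lemmas 3 and 4]{HHS}, from which they derive local exponential stability. The first bound is proved separately for three families of motions, by completing squares with auxiliary parameters adjusted in each case. The second is stated for four families, and its proof is written out for one of them.

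The proof given here rests on one observation. In the inertial frame, a tilt error makes the horizontal velocity error drift linearly in time, whereas its effect on the vertical velocity measurement stays bounded. Over a long enough interval the drift dominates, however fast the vehicle moves. The triangle inequality and one vector identity turn this into the averaged bound and into a direct bound on the observability Gramian. The pointwise bound follows from the same inequalities by a single substitution.

Rotating the velocity error so as to obtain a double integrator is a known device. Nyoba Tchonkeu, Berkane and Hamel \cite{TBH} use it for Pitot measurements, and conclude with a lemma on persistently exciting projections (see \cite[Lemma 2.10]{HSpos}). These are the closest arguments we know. They require the measured body directions to excite the whole space, which fails at constant attitude, and they involve no coupling between attitude and velocity errors in the output. Averaging the derivative of a cross term, as in Appendix \ref{app:avg}, is a standard step in persistent excitation arguments. General criteria for uniform observability are studied in \cite{berkane26}; none is needed here.

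Section \ref{sec:prelim} fixes the setting and Section \ref{sec:design} recalls the observers. The results are stated and compared with \cite{HHS} in Section \ref{sec:obs}, and concluding remarks form Section \ref{sec:concl}. All proofs are in the Appendix. The observability proofs use no outside result.

\section{Preliminary material}\label{sec:prelim}
\subsection{Notation}

\noindent$\bullet\,$ $e_1,e_2,e_3$ is the standard basis of $\mathbb{R}^3$, and $p\in\mathbb{R}^3$ is {\em horizontal} if $p_3=0$. We write $[p]_\times$ for the matrix of $q\mapsto p\times q$, and $\pi_p\triangleq I_3-pp^\top$ when $|p|=1$.\\
$\bullet\,$ $R\in\mathrm{SO}(3)$ maps body coordinates to inertial ones. The third body axis is $b\triangleq Re_3$, so that $b_3=R_{3,3}$.\\
$\bullet\,$ $\Omega$ and $V$ are the angular and linear velocities in the body frame, and $v\triangleq RV$.\\
$\bullet\,$ For an interval $J\subset[0,\infty)$ of length $|J|$,
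\[
\|f\|_J\triangleq\Big(\frac1{|J|}\int_J|f(s)|^2ds\Big)^{1/2}.
\]

\subsection{System equations and measurements}
With $a_{\mathcal B}$ the specific acceleration and $g>0$ the gravity constant, the motion obeys
\[
\dot R=R[\Omega]_\times,\qquad \dot V=-\Omega\times V+a_{\mathcal B}+gR^\top e_3 .
\]
The sensors deliver $\Omega$, $a_{\mathcal B}$, $V_1$, $V_2$, $v_3$ and $m_{\mathcal B}=R^\top m$, where the constant unit vector $m$ is the direction of the magnetic field. The standing hypotheses of \cite{HHS} are in force throughout.

\begin{hypo}\label{hyp}
$\Omega$ and $a_{\mathcal B}$ are continuous, $|v|\le v_{max}$, $|\Omega|\le\Omega_{max}$, and $m\times e_3\ne0$.
\end{hypo}

We denote by $\nu\triangleq\sup_t|e_3\times v(t)|\le v_{max}$ the maximal horizontal speed.

\subsection{Recalls on observability and stability}\label{sec:recalls}
A pair $(A(t),C(t))$ is {\em uniformly observable} if there are $T,\mu>0$ such that all solutions of $\dot X=AX$ satisfy
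\begin{equation}\label{UO}
\|CX\|_{[t,t+T]}^2\ge\mu|X(t)|^2,\quad\forall t\ge0.
\end{equation}
This says that the normalised observability Gramian is at least $\mu I$. The associated Riccati equation is
\begin{equation}\label{CRE}
\dot P=AP+PA^\top-PC^\top QCP+S,\quad P(0)>0,
\end{equation}
where $Q(t)$ and $S(t)$ are always taken symmetric, continuous, bounded and uniformly positive definite. Two classical facts serve to pass from observability to stability.

\smallskip
\noindent{\bf (F1)} If $A$ and $C$ are continuous and bounded and $(A,C)$ is uniformly observable, then the solution of \eqref{CRE} exists and is positive definite on $[0,\infty)$, and $P$ and $P^{-1}$ are bounded (see \cite[Lemmas 2.6 and 2.7]{HSpos}).

\smallskip
\noindent{\bf (F2)} If $F$ is continuous and bounded and $\dot\zeta=F(t)\zeta$ is uniformly exponentially stable, then the origin of $\dot\zeta=F(t)\zeta+O(|\zeta|^2)$, with remainder uniform in $t$, is locally exponentially stable (Lyapunov's indirect method \cite[Ch.~4]{khalil}).

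\section{Observer design}\label{sec:design}
Both observers of \cite{HHS} read
\begin{equation}\label{observer}
\left\{
\begin{aligned}
\dot{\hat R}&=\hat R[\Omega-\sigma_R]_\times\\
\dot{\hat V}&=-\Omega\times\hat V+a_{\mathcal B}+g\hat R^\top e_3-\sigma_V .
\end{aligned}\right.
\end{equation}
The corrections are computed from $u=-k(t)PC^\top QY$, where $k$ is continuous and bounded, $k\ge1/2$, $P$ solves \eqref{CRE}, and
\[
Y=\big(V_1-\hat V_1,\ V_2-\hat V_2,\ v_3-e_3^\top\hat R\hat V,\ \hat Rm_{\mathcal B}-m\big).
\]
{\em Observer 1} uses $u=(\hat R\sigma_R,\sigma_V)$ and
\[
A=\begin{bmatrix}0&0\\ g\hat R^\top[e_3]_\times&\!-[\Omega]_\times\end{bmatrix}\!,\ \
C=\begin{bmatrix}0&e_1^\top\\0&e_2^\top\\-e_3^\top[\hat R\hat V]_\times&\!e_3^\top\hat R\\ [m]_\times&0\end{bmatrix}\!.
\]
{\em Observer 2} uses $u=(\sigma_R,\sigma_V)$ and
\[
A=\begin{bmatrix}-[\Omega]_\times&0\\ g[\hat R^\top e_3]_\times&\!-[\Omega]_\times\end{bmatrix}\!,\ \
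C=\begin{bmatrix}0&e_1^\top\\0&e_2^\top\\-e_3^\top\hat R[\hat V]_\times&\!e_3^\top\hat R\\ [m]_\times\hat R&0\end{bmatrix}\!.
\]
In either case, $(A^\star,C^\star)$ denotes the pair obtained by putting $\hat R=R$ and $\hat V=V$.

Let $\tilde R\triangleq R\hat R^\top$ and $\tilde V\triangleq V-\hat V$. For $\tilde R$ near $I_3$, let $\lambda$ be twice the vector part of its unit quaternion with positive scalar part. The estimation error is $\xi\triangleq(\lambda,\tilde V)$ for Observer~1 and $\xi\triangleq(R^\top\lambda,\tilde V)$ for Observer~2. Inserting $\tilde R=I_3+[\lambda]_\times+O(|\lambda|^2)$ in $Y$ and in
\[
\dot{\tilde R}=\tilde R[\hat R\sigma_R]_\times,\quad
\dot{\tilde V}=-\Omega\times\tilde V+g(R-\hat R)^\top e_3+\sigma_V
\]
gives, uniformly in $t$,
\begin{equation}\label{lin}
\begin{aligned}
\dot\xi&=A^\star\xi+u+O(|\xi|^2+|\xi||u|),\\
Y&=C^\star\xi+O(|\xi|^2).
\end{aligned}
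\end{equation}

\section{Observability analysis}\label{sec:obs}
Following \cite{HHS}, set
\[
D\triangleq M^\top M,\qquad M\triangleq\begin{bmatrix}C^\star\\ C^\star A^\star+\dot C^\star\end{bmatrix}.
\]
Every statement below holds for both observers, under Assumption \ref{hyp}.

\begin{prop}\label{prop:point}
Suppose that, for some $\rho>0$,
\begin{equation}\label{Hpoint}
|R_{3,3}(t)|\ge\rho\ \ \forall t\ge0\quad\text{and}\quad \nu\,\Omega_{max}<g\rho^2 .
\end{equation}
Then there is $\mu>0$ such that $D(t)\ge\mu I_6$ for all $t\ge0$.
\end{prop}

(Proof in Appendix \ref{app:point}.)

\smallskip
This contains \cite[Lemma 3]{HHS}, whose three cases are vertical motion ($\nu=0$), pure translation ($\Omega_{max}=0$) and slow motion ($v_{max}\Omega_{max}\le g\rho^2/\sqrt6$). After averaging, no speed limit is needed.

\begin{prop}\label{prop:avg}
Suppose that, for some $\delta,\rho>0$,
\begin{equation}\label{PE}
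\|R_{3,3}\|_{[t,t+\delta]}\ge\rho,\quad\forall t\ge0 .
\end{equation}
Then there are $T,\mu>0$ such that
\begin{equation}\label{avgD}
\frac1T\int_t^{t+T}D(s)\,ds\ge\mu I_6,\quad\forall t\ge0 .
\end{equation}
\end{prop}

(Proof in Appendix \ref{app:avg}.)

\smallskip
This contains \cite[Lemma 4]{HHS}, which asserts \eqref{avgD} under \eqref{PE} when the motion is also of one of the three types above or is persistently accelerated. The next result concerns the Gramian itself.

\begin{prop}\label{prop:gram}
The pair $(A^\star,C^\star)$ is uniformly observable if and only if there are $\delta,\rho>0$ such that
\begin{equation}\label{NSC}
\|b\times h\|_{[t,t+\delta]}\ge\rho|h|
\end{equation}
for all $t\ge0$ and all constant horizontal vectors $h$. In particular, \eqref{PE} implies uniform observability.
\end{prop}

(Proof in Appendix \ref{app:gram}.)

\smallskip
Observability is thus lost only when the third body axis stays close, in mean square, to a fixed horizontal line over long periods.

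\begin{thm}\label{thm}
Suppose that \eqref{NSC} holds, as it does under \eqref{Hpoint} or \eqref{PE}. For any $k$, $Q$, $S$, $P(0)$ as above, there are $\eta,c,\alpha>0$ such that $|\xi(0)|<\eta$ implies $|\xi(t)|\le ce^{-\alpha t}|\xi(0)|$ for all $t\ge0$.
\end{thm}

(Proof in Appendix \ref{app:stab}.)

\smallskip
In \cite{HHS} this last step is quoted from \cite{HSpnp}. It is standard, and we include it only for completeness.

\begin{rem}
In \cite{HHS}, uniform observability is deduced from \eqref{avgD} through a general criterion, recalled there as Lemma~2. In the form stated there, that criterion is not valid. Take
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad M=C=\begin{bmatrix}\cos t&\sin t\end{bmatrix},
\]
a variant of the example following \cite[Lemma 2.10]{HSpos}. The mean of $M^\top M$ over a period is $I_2/2$, yet the solution $(-\sin t,\cos t)$ has zero output. We therefore prove Proposition \ref{prop:gram} directly. It confirms the conclusions of \cite{HHS}, and Theorem \ref{thm} depends on neither Proposition \ref{prop:point} nor Proposition \ref{prop:avg}.
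\end{rem}

\section{Conclusions}\label{sec:concl}
The observability results of \cite{HHS} have been derived from three elementary inequalities, without separating families of motions. For bounded velocities and a non-vertical magnetic field, persistent excitation of $R_{3,3}$ is enough for local exponential stability of both observers. The size of their domain of attraction has not been addressed.

\appendix
\setcounter{section}{0}

\subsection{Three inequalities}\label{app:ineq}
Write $X=(X_1,y)\in\mathbb{R}^3\times\mathbb{R}^3$. Put $x\triangleq X_1$ for Observer~1 and $x\triangleq RX_1$ for Observer~2, and let
\[
n\triangleq e_3\times x,\qquad w\triangleq Ry .
\]
Then $n$ is horizontal, $|w|=|y|$ and $|X|^2=|x|^2+|y|^2$. For both observers,
\[
z\triangleq C^\star X=\big(y_1,\ y_2,\ w_3+v^\top n,\ m\times x\big),
\]
and the equation $\dot X=A^\star X$ reads $\dot x=0$, $\dot y=gR^\top n-\Omega\times y$. Equivalently,
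\begin{equation}\label{free}
\dot x=0,\qquad \dot w=gn .
\end{equation}
Since $(C^\star A^\star+\dot C^\star)X$ is the derivative of $z$ along this equation, its first two entries are those of
\[
r\triangleq\pi_{e_3}\big(gR^\top n-\Omega\times y\big).
\]
Hence $\varepsilon\triangleq(X^\top DX)^{1/2}$ satisfies $|z|\le\varepsilon$ and $|r|\le\varepsilon$.

The three inequalities are
\begin{align}
|R_{3,3}|\,|p|&\le|b\times p|+|p_3|,\quad\forall p\in\mathbb{R}^3,\label{I1}\\
|b\times w|+|w_3|&\le2|z|+\nu|n|,\label{I2}\\
|x|&\le c_0\,(|z|+|n|),\label{I3}
\end{align}
with $c_0$ depending only on $m$. The first follows from the identity $b_3p=p_3b-e_3\times(b\times p)$. The second follows from $|b\times w|=|e_3\times y|\le|z|$ and $|v^\top n|\le\nu|n|$. The third holds because the linear map $x\mapsto(m\times x,e_3\times x)$ is injective.

In Appendices \ref{app:avg} and \ref{app:gram} we work on an interval $J=[t,t+T]$, with $T$ fixed in advance, and with a number $E\ge0$. There $O(E)$ stands for any function or constant $f$ such that $\|f\|_J\le cE$, where $c$ may depend on $T$ but not on $t$ or $X$.

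\subsection{Proof of Proposition \ref{prop:point}}\label{app:point}
Inequality \eqref{I1} with $p=w$, together with \eqref{I2}, gives
\[
\rho|y|\le2\varepsilon+\nu|n| .
\]
Inequality \eqref{I1} with $p=n$ gives $|\pi_{e_3}R^\top n|=|b\times n|\ge\rho|n|$, so by the definition of $r$,
\[
g\rho|n|\le\varepsilon+\Omega_{max}|y| .
\]
Eliminating $|y|$ yields $(g\rho^2-\nu\Omega_{max})|n|\le(\rho+2\Omega_{max})\varepsilon$. Thus $|n|$, then $|y|$, and by \eqref{I3} also $|x|$, are at most a constant times $\varepsilon$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:avg}}\label{app:avg}
Let $T$ be a multiple of $\delta$ with $g\rho^3T>2\nu$, so that $\|R_{3,3}\|_J\ge\rho$. Fix a constant vector $X$ and put $E\triangleq\|\varepsilon\|_J$. We must show that $X=O(E)$.

First, $x=x_0+O(E)$ for a constant vector $x_0$. For Observer~1, $x$ is itself constant. For Observer~2, $\dot x=(R\Omega)\times x$ gives $|m^\top\dot x|\le\Omega_{max}|m\times x|\le\Omega_{max}\varepsilon$, so $x_0\triangleq mm^\top x(t)$ satisfies $|x-x_0|\le\varepsilon+\Omega_{max}TE$ on $J$. In both cases $n=n_0+O(E)$ with $n_0\triangleq e_3\times x_0$.

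By \eqref{I1} and \eqref{I2}, $|R_{3,3}||y|\le2\varepsilon+\nu|n|$. Taking $\|\cdot\|_J$,
\begin{equation}\label{B1}
\rho|y|\le\nu|n_0|+O(E).
\end{equation}
The first two entries of $\Omega\times y$ are those of $gR^\top n-r$, and the third is $\Omega_1y_2-\Omega_2y_1=O(E)$. As $y$ is constant,
\[
\dot w=R(\Omega\times y)=g\,\pi_bn_0+O(E).
\]
Take the inner product with $n_0$ and average over $J$. Since $n_0^\top\pi_bn_0=|b\times n_0|^2\ge R_{3,3}^2|n_0|^2$ by \eqref{I1}, and $|w(t+T)-w(t)|\le2|y|$, we get
\begin{equation}\label{B2}
g\rho^2|n_0|\le\frac2T\,|y|+O(E).
\end{equation}
By the choice of $T$, \eqref{B1} and \eqref{B2} give $n_0=O(E)$ and $y=O(E)$. Then $x=O(E)$ by \eqref{I3}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:gram}}\label{app:gram}
For horizontal $h$, the solution $x\equiv0$, $w\equiv h$ of \eqref{free} has $|X|=|h|$ and $|z|=|b\times h|$. So \eqref{UO} implies \eqref{NSC}. Also, \eqref{PE} implies \eqref{NSC} by \eqref{I1}.

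Now assume \eqref{NSC}. Choose $L$ with $g\rho L>2(\nu+g\delta)$ and let $T\triangleq L+\delta$. Take a solution of \eqref{free} and put $E\triangleq\|z\|_J$. Then $x$, $n$ and $w_3$ are constant, and $h\triangleq\pi_{e_3}w$ satisfies $\dot h=gn$. For $\tau\in\{t,t+L\}$ and $s\in[\tau,\tau+\delta]$, \eqref{I2} gives
\[
\begin{aligned}
|b(s)\times h(\tau)|&\le|b(s)\times w(s)|+|w_3|+g\delta|n|\\
&\le2|z(s)|+(\nu+g\delta)|n| .
\end{aligned}
\]
Taking $\|\cdot\|_{[\tau,\tau+\delta]}$ and using \eqref{NSC},
\begin{equation}\label{C1}
\rho|h(\tau)|\le(\nu+g\delta)|n|+O(E).
\end{equation}
But $h(t+L)-h(t)=gLn$, so
\[
g\rho L|n|\le2(\nu+g\delta)|n|+O(E),
\]
and $n=O(E)$ by the choice of $L$. Then $h(t)$, $w_3$ and $x$ are $O(E)$, by \eqref{C1}, \eqref{I2} and \eqref{I3} respectively. Hence $|X(t)|\le cE$, which is \eqref{UO}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm}}\label{app:stab}
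Let $P_\star$ solve \eqref{CRE} for $(A^\star,C^\star)$, with $P_\star(0)=P(0)$. By Proposition \ref{prop:gram} and (F1), $P_\star$ and $P_\star^{-1}$ are bounded. For $\kappa\in\{k,1\}$ put $F_\kappa\triangleq A^\star-\kappa P_\star C^{\star\top}QC^\star$. Along $\dot\zeta=F_\kappa\zeta$,
\[
\tfrac{d}{dt}\,\zeta^\top P_\star^{-1}\zeta=-(2\kappa-1)|Q^{1/2}C^\star\zeta|^2-|S^{1/2}P_\star^{-1}\zeta|^2 ,
\]
so both of these linear systems are uniformly exponentially stable.

Let $\tilde P\triangleq P-P_\star$. Near $(\xi,\tilde P)=0$, the closed-loop vector field is a smooth function of $(\xi,\tilde P)$ and of $(R,V,\Omega,k,Q,S,P_\star)$, and the latter variables stay in a compact set. The field vanishes at the origin. By \eqref{lin} and \eqref{CRE}, it is given, up to a uniformly quadratic remainder, by
\[
\dot\xi=F_k\xi,\qquad \dot{\tilde P}=F_1\tilde P+\tilde PF_1^\top+G(t)\xi ,
\]
where $G(t)$ is a linear map, bounded uniformly in $t$. This cascade of uniformly exponentially stable linear systems is uniformly exponentially stable. Since $\tilde P(0)=0$, (F2) gives the claim. \hfill$\square$

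\begin{thebibliography}{99}
\bibitem{berkane26}
S. Berkane.
\newblock Uniform observability criteria for linear time-varying systems.
\newblock arXiv:2610.34581, 2026.

\bibitem{bonnabel08}
S. Bonnabel, P. Martin, and P. Rouchon.
\newblock Symmetry-preserving observers.
\newblock {\em IEEE Trans. on Automatic Control}, 53(11):2514--2526, 2008.

\bibitem{HSpos}
T. Hamel and C. Samson.
\newblock Riccati observers for position and velocity bias estimation from either direction or range measurements.
\newblock arXiv:1606.07735, 2016.

\bibitem{HSpnp}
T. Hamel and C. Samson.
\newblock Riccati observers for the non-stationary PnP problem.
\newblock {\em IEEE Trans. on Automatic Control}, 63(3):726--741, 2018.

\bibitem{hua10}
M.-D. Hua.
\newblock Attitude estimation for accelerated vehicles using GPS/INS measurements.
\newblock {\em Control Engineering Practice}, 18(7):723--732, 2010.

\bibitem{HHS}
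M.-D. Hua, T. Hamel, and C. Samson.
\newblock Riccati observers for velocity-aided attitude estimation of accelerated vehicles using coupled velocity measurements.
\newblock arXiv:1703.07252, 2017.

\bibitem{hua16}
M.-D. Hua, P. Martin, and T. Hamel.
\newblock Stability analysis of velocity-aided attitude observers for accelerated vehicles.
\newblock {\em Automatica}, 63:11--15, 2016.

\bibitem{khalil}
H. K. Khalil.
\newblock {\em Nonlinear Systems}.
\newblock Prentice Hall, third edition, 2002.

\bibitem{martin10}
P. Martin and E. Sala\"un.
\newblock The true role of accelerometer feedback in quadrotor control.
\newblock In {\em IEEE Int. Conf. on Robotics and Automation}, pages 1623--1629, 2010.

\bibitem{TBH}
M. Nyoba Tchonkeu, S. Berkane, and T. Hamel.
\newblock Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees.
\newblock arXiv:2602.08273, 2026.
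\end{thebibliography}
\end{document}
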